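# M-Convexity Is Necessary for Near-Linear Bounds in Deterministic Online Inverse Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online inverse linear optimization, a learner estimates an agent's objective vector in $\mathbb R^d$ from the agent's optimal actions. Oki and Sakaue (2026) gave a deterministic learner that commits to each estimate before seeing the feasible set and has $O(d\log d)$ mistakes and regret on M-convex sets. We prove a converse for such learners. Fix any lattice polytope on which the coordinate sum is constant, and let each feasible set be a copy of its integer points placed on some of the $d$ coordinates. Unless this point set is M-convex, every such learner can be forced to make $\Omega(d^2/\log\log d)$ mistakes, whereas $O(d^2)$ always suffice. If faces of the polytope may also be dilated by $B$-bit factors, where $\log^2d\le B\le d$, then the minimax regret in the non-M-convex case is $\Theta(dB/\log B)$. In particular, it is $\Theta(d^2/\log d)$ for $2\times2$ transportation problems with $d$-bit supplies. The lower bounds come from a recursive adversary that reuses coordinates at many scales. The matching regret upper bound comes from a new learner that combines entropy with a log-determinant.

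## 1 Introduction

Inverse optimization seeks an objective that explains observed decisions. In the online model of Bärmann et al. (2017), an *agent* with a hidden vector $w^*\in\mathbb R^d$ responds to the feasible set $X_t$ of round $t$ by solving

$$\text{maximize }\langle w^*,x\rangle\qquad\text{subject to }x\in X_t .$$

A *learner* announces an estimate $\hat w_t$ beforehand. It makes a *mistake* if the estimate suggests a different action, and its *regret* is the total objective value lost in this way.

Two kinds of horizon-free guarantees are relevant here. The first is metric. When objectives and actions lie in the Euclidean unit ball, the optimal regret is $\Theta(\sqrt d)$ (Sakaue, 2026; Gupta et al., 2026). This bound grows with the diameter of the feasible sets and does not limit the number of mistakes. The second is structural. On M-convex sets, Oki and Sakaue (2026) bound the number of mistakes by $O(d\log d)$, however large the sets are. The same bound on the regret follows if each round costs $O(1)$.

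One might expect the structural bound to extend well beyond M-convexity. The quantity $d\log d$ is the logarithm of the number of distinguishable agents. That number remains $2^{O(d\log d)}$ if, for example, we allow two items to be exchanged for two others. We show that no such extension is possible.

**Table 1.** Bounds for deterministic learners when $w^*\in[-1,1]^d$, each round costs at most 1, and diameters are $O(2^B)$. Here $s$ is the largest support of an edge vector of the shape (Section 2.2). The last regret bound is for $\log^2d\le B\le d$.

| Reference | Feasible sets | Mistakes | Regret |
|---|---|---|---|
| Gupta et al. (2026), rescaled | Arbitrary | – | $O(2^Bd)$ |
| Oki and Sakaue (2026) | M-convex | $O(d\log d)$ | $O(d\log d)$ |
| Classical argument (Section 3) | Any fixed shape | $O(d^2)$ | $O(d^2)$ |
| This work | Any fixed shape with $s\ge3$ | $\Omega(d^2/\log^{(s-1)}d)$ | $\Theta(dB/\log B)$ |

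### 1.1 Our Contribution

We fix a lattice polytope of constant dimension, call its set of integer points a *shape*, and generate all feasible sets from it. A shape with constant coordinate sum is M-convex exactly when no edge changes more than two coordinates. A single edge that changes three coordinates already makes the problem nearly quadratic.

- **Mistakes.** If some edge changes $s\ge3$ coordinates, then copies of the shape force $\Omega(d^2/\log^{(s-1)}d)$ mistakes, where $\log^{(j)}$ is the $j$-fold logarithm (Theorem 4.5). This is tight up to the iterated logarithm, and it characterizes M-convexity by learnability (Corollary 4.6).
- **Regret.** With faces and $B$-bit dilations, the same shapes force regret $\Omega(dB/\log B)$ under the per-round normalization of Oki and Sakaue (Theorem 5.2).
- **A matching learner.** Regret $O(dB/\log B)$ is achievable for every shape (Theorem 6.3), so the logarithm in the denominator is real.

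**Scope.** The lower bounds concern deterministic learners whose estimate is fixed before $X_t$ is seen. The center-of-gravity learner of Oki and Sakaue is of this kind, as are the learners of Gupta et al. (2026) and Zhou (2026). Both restrictions are needed (Remark 2.4).

**Organization.** Section 2 fixes the model, and Section 3 recalls why $O(d^2)$ mistakes suffice. Sections 4 and 5 prove the lower bounds. Section 6 gives the matching learner, and Section 7 lists the remaining gaps.

### 1.2 Related Work

In the Euclidean setting, Cai et al. (2026) obtained regret $O(d)$ efficiently. Sakaue (2026) obtained $O(\sqrt d)$ in expectation, and Gupta et al. (2026) and Zhou (2026) did so deterministically and efficiently. Kitaoka (2026) proved finite mistake bounds for integer programs in terms of a margin, which can be exponentially small.

Counting mistakes is closely related to proper learning from equivalence queries. Maass and Turán (1994) learned halfspaces by cutting planes and proved an $\Omega(d^2)$ lower bound on the Boolean cube. That bound uses dense examples and also applies to improper learners, so no argument of its kind can exceed $O(d\log d)$ here. Alon et al. (2026) proved the tight bound $\Theta(d\log d+dC)$ for learning a linear order from pairwise counterexamples with $C$ lies. In their Condorcet-cycle construction, each counterexample contradicts only one of many candidates. This principle goes back at least to Angluin (1990), and each epoch of our adversary uses it. Our task is to repeat and nest it using only $O(d)$ coordinates and truthful comparisons of constant size.

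Our learner combines exponential weights with the log-determinant criterion of optimal design (Kiefer and Wolfowitz, 1960). The idea of promoting hypotheses under which the learner has performed badly appears in Joshi et al. (2025).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $x(i)$ for a component of $x$, and $\mathbf e_i$ for a standard basis vector. Logarithms are natural. Asymptotic notation refers to $d\to\infty$, with constants that may depend on the shape.

### 2.1 Problem Setting

In round $t\in[T]$, the learner outputs $\hat w_t\in\mathbb R^d$ as a deterministic function of the earlier rounds. It then observes $X_t$ and the agent's optimal action $x_t$. Let $\hat x_t$ maximize $\langle\hat w_t,x\rangle$ over $X_t$. Round $t$ is a mistake if $\hat x_t\ne x_t$, and the regret is

$$R_T=\sum_{t=1}^T\langle w^*,x_t-\hat x_t\rangle .$$

A guarantee must hold for every choice of the maximizers $\hat x_t$. Our lower bounds also hold under lexicographic tie-breaking, which on a finite family of finite sets amounts to perturbing $\hat w_t$.

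**Assumption 2.1.** The vector $w^*\in[-1,1]^d$ has distinct components. For every $t$, it has a unique maximizer on $X_t$, and $\langle w^*,x-x'\rangle\le1$ for all $x,x'\in X_t$.

On M-convex sets, uniqueness follows from distinctness. The proof of Oki and Sakaue (2026, Theorem 4.2) then gives $O(d\log d)$ mistakes, and hence $O(d\log d)$ regret.

### 2.2 Shapes and Their Edges

A *shape* is a finite set $Y\subset\mathbb Z^k$ with $|Y|\ge2$ and $Y=\operatorname{conv}(Y)\cap\mathbb Z^k$. An *edge vector* is the difference of two adjacent vertices of $\operatorname{conv}(Y)$. Let $s(Y)$ be the largest number of nonzero components of an edge vector.

A *copy* of a vector or set in $\mathbb R^k$ is its image under $y\mapsto\sum_jy(j)\mathbf e_{\iota(j)}$ for an injection $\iota:[k]\to[d]$. For an integer $B\ge0$, let $\mathcal X_B(Y)$ consist of all copies of the sets $KF\cap\mathbb Z^k$, where $K\in[2^B]$ and $F$ is a nonempty face of $\operatorname{conv}(Y)$, possibly the whole polytope.

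Finite M-convex sets are the sets of integer points of integral base polytopes (Murota, 2003, Chapter 4). Base polytopes are the polytopes whose edges are all parallel to vectors $\mathbf e_i-\mathbf e_j$ (a theorem of Tomizawa; see Fujishige, 2005, Section 17). These two facts give the following.

**Proposition 2.2.** *A shape $Y$ with constant coordinate sum is M-convex if and only if $s(Y)=2$. In that case, every member of $\mathcal X_B(Y)$ is M-convex.*

**Example 1: Transportation.** The shape $\{\mathbf e_1+\mathbf e_2,\ \mathbf e_3+\mathbf e_4\}$ has $s=4$. It describes the perfect matchings of $K_{2,2}$, which are the common bases of two partition matroids. Its dilations are the $2\times2$ transportation problems with all supplies and demands equal to $K$.

**Example 2: Bundles.** The shape $\{\mathbf e_1+\mathbf e_2,\ \mathbf e_3\}$ has $s=3$. It offers a choice between a pair of items and a single item.

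Let $\mathcal V\subset\mathbb Z^d$ be the set of all copies of edge vectors, and let $A=\max_{v\in\mathcal V}\|v\|_1$. Then $|\mathcal V|=O(d^k)$ and $A=O(1)$. Recall that a vertex of a polytope is the unique maximizer of $w$ exactly when $w$ is positive on all edge vectors pointing into it.

**Lemma 2.3.** *If $X_t\in\mathcal X_B(Y)$, then $x_t-\hat x_t=\sum_v\kappa_vv$, where $v$ ranges over the members of $\mathcal V$ with $\langle w^*,v\rangle>0$, all $\kappa_v\ge0$, and $\sum_v\kappa_v\le2^B|Y|$.*

*Proof.* Each vertex of $\operatorname{conv}(X_t)$ is joined to $x_t$ by a path of fewer than $|Y|$ edges along which $w^*$ strictly increases. Each step is $K$ times a member of $\mathcal V$. Write $\hat x_t$ as a convex combination of vertices and average their paths. ∎

We also use the standard fact that $N$ affine functions on $\mathbb R^d$ have at most $(2N+1)^d$ sign patterns.

**Remark 2.4 (On the protocol).** The hyperplanes $v^\perp$, $v\in\mathcal V$, form $2^{O(d\log d)}$ open cells, and each cell determines the agent's behavior. A learner that sees $X_t$ first can follow the plurality of the consistent cells and make $O(d\log d)$ mistakes (Littlestone, 1988). A learner that secretly samples a uniform consistent cell achieves the same in expectation, since its error probability equals the fraction of cells eliminated. Our results therefore show that deterministic commitment costs a factor of nearly $d$ beyond M-convexity.

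## 3 Warm-up: $O(d^2)$-Mistake Algorithm

We first record the bound against which our constructions should be compared. The argument follows Maass and Turán (1994).

**Proposition 3.1.** *For every shape $Y$, there is a learner that makes $O(d^2)$ mistakes on $\mathcal X_B(Y)$, uniformly in $B$.*

*Proof.* Consider the system $\langle w,v\rangle\ge1$ for all $v\in\mathcal V$ with $\langle w^*,v\rangle>0$. It is feasible, so Cramer's rule and Hadamard's inequality give a solution $\bar w$ with $\|\bar w\|_\infty\le dA^d$.

Start with the cube $[-R,R]^d$, where $R=dA^d+1$. Output the center of gravity of the current body, and after a mistake intersect the body with $\{w:\langle w,x_t-\hat x_t\rangle\ge0\}$. A closed halfspace containing the center of gravity contains at least a $1/\mathrm e$ fraction of the volume (Grünbaum, 1960). Each mistake therefore removes at least this fraction. By Lemma 2.3, the cube of side $1/A$ centered at $\bar w$ is never cut. Hence there are $O(d\log(2RA))=O(d^2)$ mistakes. ∎

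## 4 $\Omega(d^2/\log\log d)$-Mistake Lower Bound

We describe the idea first. Suppose that $m$ variables sum to about $z$, and that one of them carries almost the whole sum. An estimate that respects the sum makes some variable at least about $z/m$. The adversary objects that this variable is much smaller. After $m-1$ objections, the large variable is identified. Nothing has been said about the others at the next smaller scale, so the game can start again.

Creating a new scale costs $O(\log m)$ auxiliary variables, which leads to $d^2/\log d$ mistakes. To extract more from each scale, we replace each variable by a small copy of the entire game. The next definition makes this recursion possible.

An *$s$-form* is a linear form whose coefficients are integers with absolute values summing to at most $s$.

**Definition 4.1.** A *gadget* of size $n$, order $s$, and length $M$ consists of a finite set $\mathcal P$ of 3-forms on $\mathbb R^n$, called *permanent*, and an answering strategy. The coordinate $u(1)$ is called the *unit*. A query $\hat u\in\mathbb R^n$ is *admissible* if the unit and all permanent forms are positive at $\hat u$. We require two properties.

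1. The strategy answers each of up to $M$ successive admissible queries $\hat u$ with an $s$-form $f$ such that $f(\hat u)\le-\hat u(1)$.
2. After any such run, including the empty one, there is a *witness* $u^*\in\mathbb Z^n$ with $u^*(1)=1$ and $\|u^*\|_\infty\le3^n$, at which every permanent form and every answer is at least 1.

The *trivial gadget* has size 1, order 1, length 0, and $\mathcal P=\emptyset$.

**Lemma 4.2.** *Suppose that there is a gadget of size $n$, order $s$, and length $M$. For all integers $L\ge1$ and $m\ge2L$, there is a gadget of size $O(mn+L\log(sm))$, order $s+1$, and length $L(m-L)(M+1)$.*

*Proof.* Let $h=\lceil\log_2(4sm3^n)\rceil$ and $Q=(2L+1)h$. We call the given gadget the *inner* gadget.

**Variables and permanent forms.** There are three groups.

- *Blocks.* For each $b\in[m]$, take a vector $u^b\in\mathbb R^n$ with its own copy of the inner permanent forms. Write $\theta_b=u^b(1)$.
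- *Scales.* Take $c_0,\dots,c_Q$, with permanent forms $c_{j+1}-2c_j$. The new unit is $c_0$. Give $c_Q,c_{Q-h},\dots,c_h$ the names $z_1,\delta_1,z_2,\delta_2,\dots,z_L,\delta_L,z_{L+1}$, in this order.
- *Partial sums.* Let $\tau_1,\dots,\tau_{m+L}$ stand for $\theta_1,\dots,\theta_m,-z_1,\dots,-z_L$. Take $p_1,\dots,p_{m+L}$, with permanent forms $p_{m+L}$ and $p_{j-1}+\tau_j-p_j$ for $j\in[m+L]$. Here $p_0$ means 0.

The size is $n'=mn+Q+1+m+L=O(mn+L\log(sm))$. At an admissible query, each term of

$$z_1,\ \delta_1,\ z_2,\ \dots,\ \delta_L,\ z_{L+1},\ c_0\tag{1}$$

other than the last is at least $2^h$ times the next. Adding the permanent forms of the third group gives

$$\sum_{b=1}^m\theta_b>\sum_{i=1}^Lz_i.\tag{2}$$

**Strategy.** Play is divided into epochs $i=1,\dots,L$. When epoch $i$ begins, blocks $b_1,\dots,b_{i-1}$ have been *retired*, and the others are *active*. Each active block starts a fresh run of the inner strategy, and no block is marked as *excluded*. An admissible query is answered as follows, with all comparisons evaluated at the query.

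**(a)** If $\theta_{b_j}\ge z_j+c_0$ for some $j<i$, answer $z_j-\theta_{b_j}$.

Otherwise, (1) and (2) show that the $\theta_b$ of the active blocks sum to more than $z_i-mc_0\ge z_i/2$. Choose an active block $b$ with

$$\theta_b\ge\frac{z_i}{2m}\ge2\delta_i\ge\delta_i+c_0 .$$

The part of the query in this block is admissible for the inner gadget.

**(b)** If the current run of $b$ has answered fewer than $M$ queries, pass this part to it and obtain an answer $f$. Answer $f(u^b)+\delta_i$.

**(c)** Otherwise, answer $\delta_i-\theta_b$ and mark $b$ as excluded.

Every answer is an $(s+1)$-form. Its value at the query is at most $-c_0$ in case (a), and at most $\delta_i-\theta_b\le-c_0$ in cases (b) and (c).

As soon as only one active block is not excluded, we retire it as $b_i$ and end the epoch. By then, each of $m-i$ blocks has received at least $M+1$ answers. The $L$ epochs thus cover at least $L(m-L)(M+1)$ queries.

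**Witness.** Stop at any time and complete the list of distinct blocks $b_1,\dots,b_L$. For an epoch in progress, choose an active block that is not excluded. For later epochs, choose arbitrarily. Give $b_i$ *level* $i$, and give all remaining blocks level $L+1$.

If $b=b_i$ and epoch $i$ has begun, let $\bar u^b$ be an inner witness for the run of $b$ in epoch $i$. For every other block, let $\bar u^b$ be an inner witness for the empty run. Define

$$c_j=3^j,\qquad u^b=(z_{\operatorname{level}(b)}-1)\,\bar u^b,\qquad p_j=\tau_1+\dots+\tau_j-j .$$

This vector is integral and has unit 1. Its entries are at most $\max\{3^n,3m\}\,3^Q\le3^{n'}$ in absolute value. The ratios in (1) equal $3^h\ge4sm3^n$. The forms take the following values.

- The permanent forms of block $b$ are at least $z_{\operatorname{level}(b)}-1\ge1$.
- We have $c_{j+1}-2c_j=3^j$ and $p_{j-1}+\tau_j-p_j=1$.
- We have $p_{m+L}=(m-L)(3^h-1)-m-2L\ge1$.
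- An answer of type (a) equals 1.
- An answer of type (b) to $b_i$ in epoch $i$ is at least $\delta_i$, by the choice of $\bar u^{b_i}$.
- Every other answer in epoch $i$ concerns a block $b$ of level greater than $i$. For this block, $\|u^b\|_\infty\le3^nz_{i+1}\le\delta_i/(2s)$. The answer is therefore at least $\delta_i/2\ge1$. If it has type (c), it lies in $[\delta_i/2,\delta_i]$.

Hence this vector is a witness. ∎

**Lemma 4.3.** *For each fixed $s\ge2$ and all large $N$, there is a gadget of size at most $N$, order $s$, and length $\Omega(N^2/\log^{(s-1)}N)$.*

*Proof.* For $s=2$, apply Lemma 4.2 to the trivial gadget with $m=\Theta(N)$ and $L=\Theta(N/\log N)$. Choose the constants small enough that the size is at most $N$.

To pass from $s$ to $s+1$, take an inner gadget of order $s$ and size at most $\lfloor\log N\rfloor$. By induction, its length can be $\Omega(\log^2N/\log^{(s)}N)$. Apply Lemma 4.2 with $m=2L=\Theta(N/\log N)$, again with a small constant. The resulting length is $\Omega(N^2/\log^{(s)}N)$. ∎

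Gadgets use forms with varying signs and numbers of terms, but we have only one edge with which to express them. We therefore pass to a uniform format. Let $\Lambda=\{0,\pm1,\dots,\pm n\}$. A *test* consists of a sign $\sigma\in\{+,-\}$ and a tuple $(\ell_1,\dots,\ell_s)\in\Lambda^s$. Its value at a function $a:\Lambda\to\mathbb R$ is $\sigma\sum_ja(\ell_j)$.

**Lemma 4.4.** *Let $s\ge3$, and suppose that there is a gadget of size $n$, order at most $s$, and length $M$. Then an adversary can answer each of $M$ successive functions $\hat a:\Lambda\to\mathbb R$ with a test that is nonpositive at $\hat a$, so that all $M$ tests are positive at a single function $a^*$ with $\|a^*\|_\infty\le3^{n+1}$.*

*Proof.* We use three kinds of tests. If $\hat a(0)\le0$, answer $(+;0,\dots,0)$. Otherwise, if $\hat a(i)+\hat a(-i)+(s-2)\hat a(0)\ge0$ for some $i\in[n]$, answer $(-;i,-i,0,\dots,0)$.

Suppose that neither case applies. Put $\hat u(i)=(\hat a(i)-\hat a(-i))/2$, and use the convention $u(-i)=-u(i)$. For every $\ell\ne0$,

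$$\hat a(\ell)=\hat u(\ell)+\frac{\hat a(\ell)+\hat a(-\ell)}2<\hat u(\ell)-\frac{s-2}2\,\hat a(0).\tag{3}$$

Choose a form $f$ with $f(\hat u)\le0$. If $\hat u$ is admissible, take the gadget's answer. If not, take the unit or a permanent form. Replace $f$ by $2f$ if it is a 1-form. We can then write $f(u)=u(\ell_1)+\dots+u(\ell_r)$ with $2\le r\le s$ and all $\ell_j\neq0$. Answer $(+;\ell_1,\dots,\ell_r,0,\dots,0)$. By (3), the value of this test at $\hat a$ is less than

$$f(\hat u)+\Bigl(s-r-\frac{r(s-2)}2\Bigr)\hat a(0)=f(\hat u)+s\Bigl(1-\frac r2\Bigr)\hat a(0)\le0 .$$

After $M$ rounds, take a witness $u^*$ and set

$$a^*(0)=\frac1{2s^2},\qquad a^*(\ell)=u^*(\ell)-\frac1{2s}\quad(\ell\ne0).$$

At $a^*$, tests of the first two kinds have values in $[1/(2s),1/s]$. A test of the third kind has a value in $[f(u^*)-1/2,\ f(u^*)]$, which is positive because $f(u^*)\ge1$. ∎

**Theorem 4.5.** *Let $Y$ be a shape with $s=s(Y)\ge3$. For every learner, there are a vector $w^*$ and a sequence of copies of $Y$, satisfying Assumption 2.1, on which the learner makes*

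$$\Omega\bigl(d^2/\log^{(s-1)}d\bigr)$$

*mistakes.*

*Proof.* Take an edge $[y^-,y^+]$ whose vector $v=y^+-y^-$ has $s$ nonzero components, say the first $s$. Choose $w^0\in\mathbb R^k$ whose set of maximizers on $\operatorname{conv}(Y)$ is this edge. In particular, $\langle w^0,v\rangle=0$.

Lemma 4.3 provides a gadget of order $s$ and length $M=\Omega(d^2/\log^{(s-1)}d)$ whose size $n$ satisfies $k(2n+1)\le d$. Label $s(2n+1)$ coordinates of $\mathbb R^d$ by the pairs $(j,\ell)\in[s]\times\Lambda$, and reserve one further coordinate for each $j\in[k]\setminus[s]$. For $\boldsymbol\ell\in\Lambda^s$, let $X(\boldsymbol\ell)$ be the copy of $Y$ that sends each $j\le s$ to $(j,\ell_j)$ and each $j>s$ to its reserved coordinate. For $w\in\mathbb R^d$, define

$$D_w(\boldsymbol\ell)=\sum_{j=1}^sv(j)\,w(j,\ell_j),\qquad a_w(\ell)=\sum_{j=1}^sv(j)\,w(j,\ell).$$

Thus $D_w(\boldsymbol\ell)$ is the advantage of $y^+$ over $y^-$ in $X(\boldsymbol\ell)$. The sum of $D_w$ over the $s$ cyclic shifts of $\boldsymbol\ell$ equals $\sum_ja_w(\ell_j)$.

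We simulate the learner for $M$ rounds. In round $t$, give $a_{\hat w_t}$ to the adversary of Lemma 4.4 and receive a test $(\sigma;\boldsymbol\ell)$. The test is nonpositive, so some cyclic shift $\boldsymbol\ell'$ satisfies $\sigma D_{\hat w_t}(\boldsymbol\ell')\le0$. Present $X_t=X(\boldsymbol\ell')$ and report the copy of $y^\sigma$ as $x_t$. Under $\hat w_t$, the other endpoint is at least as good. Hence some maximizer $\hat x_t$ differs from $x_t$.

It remains to find one objective that explains all reports. Put

$$w^*(j,\ell)=w^0(j)+\varepsilon\,\frac{a^*(\ell)}{v(j)},\tag{4}$$

with value $w^0(j)$ on the coordinate reserved for $j$ and value 0 on unused coordinates. For small $\varepsilon>0$, every maximizer of $w^*$ on $X_t$ lies on the copy of the chosen edge. Moreover,

$$\sigma D_{w^*}(\boldsymbol\ell')=\varepsilon\sigma\sum_ja^*(\ell_j)>0,$$

so $x_t$ is the unique maximizer. A small perturbation and a rescaling of $w^*$ give Assumption 2.1. The learner is deterministic, so it repeats the simulated run on this fixed instance. ∎

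Combining this with Proposition 2.2 and the bound of Oki and Sakaue gives the converse announced above.

**Corollary 4.6.** *Let $Y$ be a shape with constant coordinate sum. The optimal mistake bound for copies of $Y$ is $O(d\log d)$ if $Y$ is M-convex, and $\Omega(d^2/\log\log d)$ otherwise. In particular, a fixed family of equal-sized sets admits a near-linear mistake bound exactly when it is the family of bases of a matroid.*

## 5 $\Omega(d^2/\log d)$-Regret Lower Bound

A mistake in Theorem 4.5 may cost almost nothing. Dilating the feasible set raises its cost, but the learner sees the dilation factor. The adversary must therefore know each gap approximately before it has chosen $w^*$. The order-2 gadget has this property.

**Lemma 5.1.** *Apply Lemma 4.4 to the order-2 gadget of Lemma 4.3, using the witness constructed in Lemma 4.2. On issuing a test, the adversary can name a number $\gamma\in[1/s,3^{n+1}]$ such that the value of the test at the final $a^*$ lies in $[\gamma/4,\gamma]$.*

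*Proof.* For tests of the first two kinds, take $\gamma=1/s$.

For the third kind, note that the inner gadget is trivial. There are thus no permanent forms inside blocks and no answers of type (b). By the list in the proof of Lemma 4.2, the unit, the permanent forms, and the answers of type (a) have values at the witness that do not depend on the play. An answer of type (c) has a value in $[\delta_i/2,\delta_i]$, where $\delta_i$ is a known power of 3. Let $\gamma$ be the known value or $\delta_i$, respectively. This number lies in $[1,3^n]$, and we double it if the form was doubled. Then $f(u^*)\in[\gamma/2,\gamma]$, and the value of the test lies in $[f(u^*)/2,f(u^*)]$. ∎

**Theorem 5.2.** *Let $Y$ be a shape with $s(Y)\ge3$, and let $\log^2d\le B\le d$. For every learner, there is an instance with feasible sets in $\mathcal X_B(Y)$, satisfying Assumption 2.1, on which*

$$R_T=\Omega(dB/\log B).$$

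*Proof.* Take the order-2 gadget of size $n\le B/(4k)$ and length $M=\Omega(B^2/\log B)$. Put $s=s(Y)$ and $G=3^{n+1}$. For large $d$, we have $k(2n+1)\le B$ and $sG\le2^B$.

Run the simulation of Theorem 4.5 with this gadget on a group of $B$ coordinates, with one change. When a test comes with the number $\gamma$, present the corresponding copy of

$$K[y^-,y^+]\cap\mathbb Z^k,\qquad K=\lfloor G/\gamma\rfloor\in[2^B],$$

and report the endpoint $Ky^\sigma$. The opposite endpoint is a maximizer for $\hat w_t$, and we take it as $\hat x_t$.

Define $w^*$ on the group by (4), with $w^0=0$ and $\varepsilon=1/(2G)$. Its entries lie in $[-1/2,1/2]$. Since $G/2\le K\gamma\le G$, Lemma 5.1 shows that the reported endpoint beats the opposite one by an amount in $[1/16,1/2]$. This amount is both the range of $w^*$ on $X_t$ and the regret of the round.

Repeat the construction on $\lfloor d/B\rfloor$ disjoint groups, one after another. Finally, perturb $w^*$ slightly to make its components distinct. Each of the $\lfloor d/B\rfloor M$ rounds then costs at least $1/17$. ∎

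## 6 Matching Upper Bound

We now show that the factor $1/\log B$ cannot be removed. The normalization confines $w^*$ to a slab after each mistake, which is more informative than a halfspace. Suppose that the learner plays the mean of a distribution over candidate objectives. A costly mistake must either change this distribution noticeably or reduce its second moment in one direction by a large factor. Entropy pays for the first event, and a log-determinant pays for the second.

**Candidates.** Let $J$ be the least integer with $2^J\ge2^B|Y|A|\mathcal V|$. The *type* of $w\in[-1,1]^d$ is the list of signs of $\langle w,v\rangle-\tau$, over all $v\in\mathcal V$ and $\tau\in\{0\}\cup\{A2^{-j}:0\le j\le J\}$. Let $W_1\subset[-1,1]^d$ contain one vector of each type. Since $J=B+O(\log d)$, we have

$$\log|W_1|=O(d\log(dB)).\tag{5}$$

**Potential.** Let $\Delta$ be $2^B$ times the Euclidean diameter of $Y$, and set

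$$\beta=\tfrac14\log B,\qquad\lambda=2\beta\,(2\mathrm e^{\beta+1}+1),\qquad\eta=\frac1{|\mathcal V|\Delta^2}.$$

For a distribution $\mu$ on a set of candidates with scores $q(w)$, define

$$\Sigma_\mu=\eta I+\mathbb E_\mu[ww^\top],\qquad\Psi_q(\mu)=\lambda H(\mu)+\log\det\Sigma_\mu+\beta\,\mathbb E_\mu[q(w)],$$

where $H$ is the Shannon entropy. This function is strictly concave in $\mu$.

> **Algorithm 1.** Start with $W=W_1$ and $q\equiv0$. In each round $t$:
>
> 1. Let $\mu$ maximize $\Psi_q$ over distributions on $W$, and output $\hat w_t=\mathbb E_\mu[w]$.
> 2. Observe $X_t$ and $x_t$. If $\hat x_t=x_t$, go to the next round.
> 3. Put $g_t=(x_t-\hat x_t)/3$. Keep only those $w\in W$ that have $x_t$ as their unique maximizer on $X_t$ and satisfy $\langle w,g_t\rangle\le1$.
> 4. Add $\langle w,g_t\rangle$ to $q(w)$ for each remaining $w$.

**Lemma 6.1.** *The candidate $w^\circ$ with the same type as $w^*$ is never deleted. Algorithm 1 makes at most $|\mathcal V|$ mistakes, and its final scores satisfy $R_T\le6q(w^\circ)+1$.*

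*Proof.* The vectors $w^\circ$ and $w^*$ have the same signs on $\mathcal V$, so they have the same unique maximizers. If $\langle w^*,v\rangle>0$, then each of $\langle w^*,v\rangle$ and $\langle w^\circ,v\rangle$ is at most twice the other plus $A2^{-J}$. By Lemma 2.3 and the choice of $J$, each of $\langle w^*,3g_t\rangle$ and $\langle w^\circ,3g_t\rangle$ is at most twice the other plus $1/|\mathcal V|$. As $\langle w^*,3g_t\rangle\le1$, we obtain $\langle w^\circ,g_t\rangle\le1$. Thus $w^\circ$ survives.

In a mistake round, some $v\in\mathcal V$ pointing along an edge into $x_t$ has $\langle\hat w_t,v\rangle\le0$. All surviving candidates are positive on $v$, and so are all later estimates. Each $v$ therefore accounts for at most one mistake. Summing $\langle w^*,3g_t\rangle\le6\langle w^\circ,g_t\rangle+1/|\mathcal V|$ over the mistakes proves the last claim. ∎

Let $\Phi$ denote the maximum value in Step 1. Although the scores grow, $\Phi$ barely does.

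**Lemma 6.2.** *Each mistake increases $\Phi$ by at most $\beta/|\mathcal V|$.*

*Proof.* Let $\mu$ and $\nu$ be the maximizers before and after the update, and let $q$ be the old scores. Write $f(w)=\langle w,g_t\rangle$, $\alpha=\mathbb E_\nu f$, and $V=\mathbb E_\mu f^2$. The surviving candidates satisfy $0<f\le1$. Hence

$$0<\alpha\le1,\qquad\mathbb E_\nu f^2\le\alpha,\qquad\mathbb E_\mu f=\langle\hat w_t,g_t\rangle\le0.\tag{6}$$

The change in $\Phi$ is $\beta\alpha-\Gamma$, where $\Gamma=\Psi_q(\mu)-\Psi_q(\nu)$. Entropy has infinite inward slope at the boundary of the simplex, so $\mu$ has full support. The derivative of $\Psi_q$ at $\mu$ in the direction $\nu-\mu$ thus vanishes, which gives

$$\Gamma=\lambda\operatorname{KL}(\nu\|\mu)+\sum_{i=1}^d(\rho_i-1-\log\rho_i).\tag{7}$$

Here the $\rho_i$ are the eigenvalues of $\Sigma_\mu^{-1/2}\Sigma_\nu\Sigma_\mu^{-1/2}$. Every term of (7) is nonnegative. The claim follows if $\alpha\le1/|\mathcal V|$ or $\lambda\operatorname{KL}(\nu\|\mu)\ge\beta\alpha$, so assume that neither holds.

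We use (6), the Cauchy–Schwarz inequality, and the standard bound $\sum_w(\sqrt{\nu(w)}-\sqrt{\mu(w)})^2\le\operatorname{KL}(\nu\|\mu)$:

$$\alpha^2\le\Bigl(\sum_wf\,(\sqrt\nu+\sqrt\mu)(\sqrt\nu-\sqrt\mu)\Bigr)^2\le2(V+\alpha)\operatorname{KL}(\nu\|\mu)<\frac{2\beta\alpha(V+\alpha)}\lambda .$$

By the choice of $\lambda$, this implies $V>2\mathrm e^{\beta+1}\alpha$. Also, $\eta\|g_t\|_2^2\le1/|\mathcal V|<\alpha$. Therefore

$$\min_i\rho_i\le\frac{g_t^\top\Sigma_\nu g_t}{g_t^\top\Sigma_\mu g_t}\le\frac{2\alpha}V<\mathrm e^{-\beta-1}.$$

The corresponding term of (7) exceeds $\beta\ge\beta\alpha$, so $\Phi$ decreases in this case. ∎

**Theorem 6.3.** *For every shape $Y$ and every $B\ge\log^2d$, Algorithm 1 achieves $R_T=O(dB/\log B)$ on $\mathcal X_B(Y)$. Consequently, if $s(Y)\ge3$ and $\log^2d\le B\le d$, the deterministic minimax regret over arbitrary horizons is*

$$\Theta(dB/\log B).$$

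*Proof.* We always have $\operatorname{tr}\Sigma_\mu\le2d$, so initially $\Phi\le\lambda\log|W_1|+d\log2$. By Lemmas 6.1 and 6.2, $\Phi$ increases by at most $\beta$ in total. At the end, the point mass at $w^\circ$ shows that $\Phi\ge d\log\eta+\beta q(w^\circ)$. Hence

$$q(w^\circ)\le1+\frac{\lambda\log|W_1|+d\log(2/\eta)}\beta .$$

Since $B\ge\log^2d$, we have $\log(2/\eta)=O(B)$. By (5), we also have $\lambda\log|W_1|=O(B^{1/4}\log B\cdot d\sqrt B)=O(dB)$. Lemma 6.1 now gives the upper bound, and Theorem 5.2 gives the lower bound. ∎

**Time complexity.** Algorithm 1 stores exponentially many candidates. It identifies the minimax rate, but we do not know how to attain this rate in polynomial time.

## 7 Conclusion and Discussion

Among fixed shapes with constant coordinate sum, the deterministic $O(d\log d)$ guarantee of Oki and Sakaue holds exactly for the M-convex ones. Every other such shape has a nearly quadratic mistake bound, and its minimax regret under faces and $d$-bit dilations is $\Theta(d^2/\log d)$. In particular, the guarantee does not extend to intersections of two M-convex sets, even if each feasible set involves only four coordinates.

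Some gaps remain. The mistake bounds of Proposition 3.1 and Theorem 4.5 differ by an iterated logarithm. For dilations of unlimited size, our results place the regret between $\Omega(d^2/\log d)$ and $O(d^2)$. We have also not classified the shapes with $s(Y)=2$ whose coordinate sum varies, such as those with an edge parallel to $2\mathbf e_1-3\mathbf e_2$.
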